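# Exact rate of ergodicity for diffusion-driven Hawkes processes: silent periods, spectrum, place fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate Hawkes process with exponential kernels and a diffusion-driven baseline has a Markovian state, formed by the diffusion and the excitation variables. We determine how fast this state approaches equilibrium in weighted total variation. The network is subcritical and fully connected. The baselines are bounded, Hölder continuous and not all zero, but may vanish on large regions. The diffusion has Lipschitz coefficients, bounded noise, a positive continuous transition density and a dissipativity exponent larger than one. We show that the optimal exponent is the minimum of three numbers: the spectral gap of the diffusion, the decay rate of the mean excitation, and a Feynman–Kac principal eigenvalue $\kappa$ that governs long silences of one component. When $\kappa$ is strictly the smallest, the distance has exact order $t^{D-1}e^{-\kappa t}$, where $D$ counts distinct decay rates. These results hold on an explicit cone of initial states, outside which convergence in total variation fails. We also prove that the time-one transition operator has essential spectral radius $e^{-\kappa}$, and we identify its spectrum outside that radius.

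**Keywords:** Hawkes process, stochastic baseline, total variation, optimal rate, Feynman–Kac semigroup, essential spectral radius.

## 1. Introduction

A hippocampal place cell fires mostly while the animal is in one region of space, and each spike makes further spikes more likely. To describe such systems, Sadeler Perrin, Bonnet, Dion-Blanc and Samson [1] consider a covariate in $\mathbb R^m$,
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\tag{1}$$
and a point process $N=(N_1,\dots,N_d)$ with intensities
$$\lambda_i(t)=g_i(X(t))+\sum_{j=1}^dY_{ij}(t^-),\qquad dY_{ij}(t)=-\beta_{ij}Y_{ij}(t)\,dt+\alpha_{ij}\,dN_j(t).\tag{2}$$
The pair $Z=(X,Y)$ is a Markov process, whose semigroup we denote by $(P_t)$. Their long-time theory starts from the estimate [1, Theorem 3.4]
$$\|P_t(z,\cdot)-\pi\|_V\le B\,V(z)\,\eta^t,\tag{3}$$
where $V$ is an exponential weight and $\eta<1$ is unspecified. They assume that the baselines are bounded away from zero, and expect that positivity on some region would suffice [1, Section 3.3].

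We ask how small $\eta$ can be. Three things must happen before $Z$ is close to equilibrium. The covariate must mix, and the activity caused by the initial excitation must die out. In addition, every component must fire often enough for the law of $Y$ to stop being singular. We compute the cost of each requirement and prove that there is no other obstacle.

### State of the Art

For constant baselines, geometric ergodicity is due to Clinet and Yoshida [2]. Dion, Lemler and Löcherbach [3] treat jump diffusions driven by a Hawkes process, and Duarte, Löcherbach and Ost [4] study convergence to equilibrium for Erlang kernels. The total variation results in these papers and in [1] rest on drift and minorization conditions [5], which do not identify the rate.

The closest sharp result that we know concerns a one-dimensional storage model, that is, a Poisson shot noise with exponentially distributed jumps. Bardet, Christen, Guillin, Malrieu and Zitt [6] obtain for it the minimum of the jump rate and the decay rate; see also [7]. They first bring two copies close and then merge them at a jump, and the event that no jump occurs limits the rate.

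In (2) the jump sizes are fixed, so all the smoothing must come from the jump times. Several times have to be moved together, the associated Jacobian can degenerate, and the baseline $g(X(t))$ is rough. A direct estimate then bounds the cost of a displacement $h$ only by a small power of $|h|$, which loses part of the exponent. To our knowledge, the exact rate is new even for multivariate Hawkes processes with constant baselines.

We use several classical tools: the cluster representation of Hawkes and Oakes [8], the compactness approach to Feynman–Kac semigroups as in Ferré, Rousset and Stoltz [9], and Marchaud's inequality [10]. The triangular action on polynomials is familiar from polynomial processes [11] and Ornstein–Uhlenbeck operators [12].

### Contribution and paper organization

Under Assumptions 2.1–2.3, we obtain the following results.

- We find the infimum of the admissible $\eta$ in (3). When one of the three mechanisms is strictly slower than the others, we find the distance to equilibrium up to constant factors.
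- We remove the lower bound on the baselines, as anticipated in [1]. One baseline that is positive somewhere is enough.
- We identify the initial states from which (3) holds. When a component has repeated decay rates, some states allowed in [1, Theorem 3.4] must be excluded.
- We compute the essential spectral radius of $P_1$ and all the spectrum outside it.

Section 2 defines the model and the three rates. Section 3 states the theorems, applies them to two examples and discusses the assumptions. Section 4 concludes. The theorems are proved in the appendices.

## 2. The model and its three rates

### 2.1. Notation

For $x\in\mathbb R^m$, set $\langle x\rangle=(1+\|x\|^2)^{1/2}$. For $d\times d$ matrices, set $|y|=\max_{i,j}|y_{ij}|$ and $\langle M,y\rangle=\sum_{i,j}M_{ij}y_{ij}$. Let $\underline\beta=\min_{i,j}\beta_{ij}$ and $\overline\beta=\max_{i,j}\beta_{ij}$.

For a weight $V\ge1$, let $B_V$ be the Banach space of Borel functions $f$ with $\sup|f|/V<\infty$. For a measure $\nu$, let $\|\nu\|_V=\int V\,d|\nu|$, and write $\|\nu\|$ when $V=1$. Positive constants $c,C$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large times.

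### 2.2. Model description

The process $N$ is built by thinning Poisson measures that are independent of $X$. The following assumptions hold throughout.

**Assumption 2.1 (Covariate).** *The functions $b,\sigma$ are globally Lipschitz and $\sigma$ is bounded. For some $\gamma>0$ and $q>1$, we have $\langle b(x),x\rangle\le-\gamma\|x\|^q$ outside a ball. For each $t>0$, the kernel $P_t^X$ has a density that is positive and continuous on $\mathbb R^m\times\mathbb R^m$.*

**Assumption 2.2 (Kernels).** *All $\alpha_{ij},\beta_{ij}$ are positive, and $K=(\alpha_{ij}/\beta_{ij})$ has spectral radius less than one.*

**Assumption 2.3 (Baselines).** *The functions $g_i$ are nonnegative, bounded, globally Hölder continuous, and not all identically zero.*

Let $D_j$ be the number of distinct values among $\beta_{1j},\dots,\beta_{dj}$. Define
$$\mathcal Y=\Big\{y\in\mathbb R_+^{d\times d}:\ \frac{y_{ij}}{\alpha_{ij}}=\frac{y_{i'j}}{\alpha_{i'j}}\ \text{ whenever }\beta_{ij}=\beta_{i'j}\Big\},\qquad E=\mathbb R^m\times\mathcal Y.$$
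The cone $\mathcal Y$ contains $0$ and is preserved by the dynamics. It is the whole orthant exactly when $D_j=d$ for every $j$. Its linear span is $H=H_1\oplus\dots\oplus H_d$, where $H_j$ consists of the elements supported on column $j$ and has dimension $D_j$.

**Proposition 2.4.** *Every invariant probability is carried by $E$. If $y\notin\mathcal Y$, then $P_t((x,y),\cdot)$ is singular with respect to every invariant probability, for all $t$.*

*Proof.* Suppose $\beta_{ij}=\beta_{i'j}$ and set $\ell(y)=y_{ij}/\alpha_{ij}-y_{i'j}/\alpha_{i'j}$. Jumps do not change $\ell$, so $\ell(Y(t))=e^{-\beta_{ij}t}\ell(Y(0))$. Thus $\ell=0$ almost surely under an invariant law, while $\ell(Y(t))\ne0$ if $\ell(y)\ne0$. ∎

For example, take $d=2$, $\beta_{ij}=1$, $\alpha_{ij}=1/4$, $g_i=1$ and an Ornstein–Uhlenbeck covariate. The hypotheses of [1, Theorem 3.4] hold, but (3) fails whenever $y_{11}\ne y_{21}$. This elementary obstruction does not affect a process started with an empty past. From now on the state space is $E$.

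We use the weight of [1], namely $V(x,y)=V_1(x)+V_2(y)$ with $V_1(x)=e^{\xi\|x\|}$ and $V_2(y)=e^{\langle M,y\rangle}$. Here $\xi>0$ is arbitrary, and $M$ is any matrix with positive entries that satisfies the drift inequalities
$$\exp\Big(\sum_kM_{ki}\alpha_{ki}\Big)-1<\beta_{ij}M_{ij}\qquad\text{for all }i,j.\tag{4}$$
Such matrices exist; see Section A.2.

### 2.3. The three rates

**Mixing of the covariate.** Let $\pi_X$ be the invariant law of $X$, and set
$$\delta_X(t)=\sup_x\frac{\|P_t^X(x,\cdot)-\pi_X\|_{V_1}}{V_1(x)},\qquad \rho=-\lim_{t\to\infty}\frac1t\log\delta_X(t)\in(0,\infty].$$

**Decay of the excitation.** Let $\omega$ be the unique number in $(0,\underline\beta)$ for which the matrix $(\alpha_{ij}/(\beta_{ij}-\omega))$ has spectral radius one. Then $-\omega$ is the Perron eigenvalue of the mean dynamics
$$(Ay)_{ij}=-\beta_{ij}y_{ij}+\alpha_{ij}\sum_ky_{jk}.$$
The map $A$ preserves $H$.

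**Silence of a component.** Given $X$, the process has the following cluster representation [8]. Roots of type $k$ arrive as a Poisson process of rate $g_k(X(s))$. An individual of type $j$ has a Poisson$(K_{ij})$ number of children of type $i$, born after independent exponential delays of rate $\beta_{ij}$.

Let $q_{kj}>0$ be the probability that a family tree with a root of type $k$ contains an individual of type $j$. These numbers are determined by
$$q_{jj}=1,\qquad q_{kj}=1-\exp\Big(-\sum_iK_{ik}q_{ij}\Big)\quad(k\ne j).$$
Set $v_j=\sum_kq_{kj}g_k$ and
$$\kappa_j=-\lim_{t\to\infty}\frac1t\log\mathbb E_x\exp\Big(-\int_0^tv_j(X(s))\,ds\Big).\tag{5}$$
This is the principal eigenvalue of $-\mathcal A^X+v_j$, where $\mathcal A^X$ is the generator of $X$. By Lemma A.2, the limit exists, is positive and does not depend on $x$. Finally, let
$$\kappa=\min_j\kappa_j,\qquad D=\max\{D_j:\kappa_j=\kappa\}.$$

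## 3. Convergence to equilibrium in the long-time regime

### 3.1. The exact rate

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. Then $Z$ has a unique invariant probability $\pi$. Set*
$$\delta(t)=\sup_{z\in E}\frac{\|P_t(z,\cdot)-\pi\|_V}{V(z)},\qquad r=\min(\rho,\omega,\kappa)>0.$$

1. *We have $t^{-1}\log\delta(t)\to-r$. Thus (3) holds on $E$ for every $\eta>e^{-r}$ and for no $\eta<e^{-r}$.*
2. *More precisely,*
$$\delta(t)\asymp\begin{cases}\delta_X(t)&\text{if }\rho<\min(\omega,\kappa),\\ e^{-\omega t}&\text{if }\omega<\min(\rho,\kappa),\\ t^{D-1}e^{-\kappa t}&\text{if }\kappa<\min(\rho,\omega).\end{cases}$$
3. *In all cases, and for every $z\in E$,*
$$\liminf_{t\to\infty}\ t^{1-D}e^{\kappa t}\,\|P_t(z,\cdot)-\pi\|>0.$$

In the third regime, the unweighted distance therefore has order $t^{D-1}e^{-\kappa t}$ from every starting point in $E$. If $D\ge2$, the infimum of the admissible $\eta$ is then not attained. For generic decay rates, $D=d$.

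**Sketch of proof of Theorem 3.1.** Until $N_j$ has jumped $D_j$ times, column $j$ of $Y$ lies in a null set. This gives the third statement.

For the upper bound, we estimate how much the conditional law of $Y$ given $X$ changes under a translation of column $j$. We split the clusters at the $D_j$-th last one that contains an individual of type $j$. The recent clusters have a small amount of Hölder regularity, and we prove this while keeping the exact order of their probability. The older clusters form a shorter copy of the original problem. Marchaud's inequality lets us multiply the two estimates, which gives a recursion that improves itself until it reaches the sharp order. The full proof is in Appendix B.

### 3.2. The spectrum

The rate $\kappa$ has a meaning even when it is not the smallest of the three. Let $\|\cdot\|_{\rm ess}$ denote the distance to the compact operators, and set $r_{\rm ess}(P_1)=\lim_n\|P_n\|_{\rm ess}^{1/n}$. Outside this radius, the spectrum consists of isolated eigenvalues of finite algebraic multiplicity [13].

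**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold. On the complex space $B_V(E)$,*
$$r_{\rm ess}(P_1)=e^{-\kappa}.$$
*A number $\zeta$ with $|\zeta|>e^{-\kappa}$ is in the spectrum of $P_1$ if and only if*
$$\zeta=\zeta_0\,e^{a_1+\dots+a_n}\tag{6}$$
*for some $n\ge0$, some eigenvalue $\zeta_0$ of $P_1^X$ on $B_{V_1}(\mathbb R^m)$, and some eigenvalues $a_1,\dots,a_n$ of $A|_H$, with repetitions allowed.*

The proof is in Appendix C. The numbers (6) do not depend on the baselines, which affect this part of the spectrum only through the radius $e^{-\kappa}$.

### 3.3. Two examples

Consider the Ornstein–Uhlenbeck covariate $dX=-\rho_0X\,dt+\sqrt{2\rho_0}\,dW$. It satisfies Assumption 2.1, and $\rho=\rho_0$. Indeed, $P_2^X$ is compact on $B_{V_1}$ by Lemma A.2, its eigenfunctions belong to $L^2(\pi_X)$, and the Hermite polynomials belong to $B_{V_1}$.

**Corollary 3.3 (Constant baselines).** *Suppose Assumption 2.2 holds and $g_k\equiv\mu_k\ge0$, with $\mu\neq0$. The optimal exponent of the Markov process $Y$ on $\mathcal Y$, for the weight $V_2$, is*
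$$\min\Big(\omega,\ \min_j\sum_kq_{kj}\mu_k\Big).$$
*For $d=1$ it equals $\min(\beta-\alpha,\mu)$.*

*Proof.* Adjoin an independent Ornstein–Uhlenbeck process with $\rho_0>\omega$ and apply Theorem 3.1. The lower bounds involving $\omega$ and $\kappa$ in Section B.1 use only functions of $Y$. ∎

**Corollary 3.4 (Place fields).** *Suppose Assumptions 2.2 and 2.3 hold, $X$ is the Ornstein–Uhlenbeck process, and all baselines vanish on $\{x_1>0\}$. Then $\kappa<\rho_0$, however large the baselines are elsewhere. If also $\rho_0\le\omega$, then $\delta(t)\asymp t^{D-1}e^{-\kappa t}$.*

*Proof.* Start from $x_1>0$. By the reflection principle, the first coordinate stays positive up to time $t$ with probability
$$\mathbb P\big(|\mathcal N(0,1)|\le x_1(e^{2\rho_0t}-1)^{-1/2}\big)\asymp e^{-\rho_0t}.$$
The exponent (5) for the potential $2v_j$ is therefore at most $\rho_0$. By Lemma A.2, $\kappa_j$ is strictly smaller. ∎

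For instance, the simulation in [1, Section 6.3] has $\rho=0.05$, $\omega=0.1$ and $\kappa\ge0.5$. Its optimal $\eta$ is $e^{-0.05}$. Replacing its baseline by any nonzero bounded Hölder place field that vanishes on $\{x_1>0\}$ makes convergence strictly slower, whatever the peak firing rate.

### 3.4. Discussion of the assumptions

**Baselines.** We require Hölder continuity but no lower bound. Jensen's inequality and Lemma A.2 give $\inf v_j\le\kappa_j\le\pi_X(v_j)$. Since $\rho$ and $\omega$ do not depend on $g$, the third regime also occurs for baselines bounded away from zero, once they are small enough.

**Covariate.** We assume a positive continuous density in place of Hörmander's condition, and we exclude the endpoint $q=1$ allowed in [1]. The condition $q>1$ provides the factor $1/\langle x\rangle$ in Lemma A.1, which we use for compactness and to control the weights.

## 4. Conclusion and discussion

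Under Assumptions 2.1–2.3, the best exponent in (3) on $E$ is $\min(\rho,\omega,\kappa)$. The first two rates can be read from the covariate and from first moments. The third depends jointly on the place fields, the motion of the covariate and the network, and it sets the essential spectral radius.

Two points remain open. When the minimum is attained by more than one of $\rho,\omega,\kappa$, we determine the exponent but not the power of $t$. We also do not describe the spectrum in the closed disc of radius $e^{-\kappa}$.

## Appendix A. Notation and technical results

For a measure $\nu$ on $H$, let $\Delta_h\nu$ be its translate by $h$ minus $\nu$. Convolution of measures is denoted by $*$. Set $\Theta_sy=(e^{-\beta_{ij}s}y_{ij})$. Let $\Gamma_j(T)\in H_j$ be the matrix whose column $j$ is $(\alpha_{ij}e^{\beta_{ij}T})_i$.

For nonnegative sequences, let $(f\star f')(n)=\sum_{l=0}^nf(l)f'(n-l)$. Define
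$$e_s(n)=e^{-sn},\qquad S_j(n)=(1+n)^{D_j-1}e^{-\kappa_jn},\qquad S(n)=(1+n)^{D-1}e^{-\kappa n}.$$
Note that $S_j\le CS$. We will often use the following observation:
$$\text{if } f(n+1)\ge e^{-s}f(n)\text{ for all }n,\text{ then }f\star f'\text{ has the same property.}\tag{A.1}$$

### A.1. The covariate

Set
$$w_l(\varepsilon)=\max_k\ \sup\big\{|g_k(X(s))-g_k(X(s'))|:\ s,s'\in[l,l+1],\ |s-s'|\le\varepsilon\big\}.$$

**Lemma A.1.**

1. *We have $P_t^XV_1\le CV_1$ for $t\ge0$, and $P_t^XV_1\le CV_1/\langle x\rangle$ for $t\ge1$. The invariant law $\pi_X$ exists, $\pi_X(V_1)<\infty$, and $\rho>0$.*
2. *For some $\theta_0\in(0,1]$ and all $\varepsilon\le1$, we have $\mathbb E_x[w_0(\varepsilon)V_1(X(1))]\le C\varepsilon^{\theta_0}V_1(x)$.*
3. *For each $s>0$, the family $\{P_s^Xf:|f|\le V_1/\langle x\rangle\}$ is equicontinuous at every point.*

*Proof.* For $t\in[0,1]$, let $F(t,x)=\langle x\rangle^{2t-2}e^{2\xi\langle x\rangle}$. The first two space derivatives of $\log F$ are bounded. For large $x$, its gradient is $x/\langle x\rangle$ times a number in $[\xi,2\xi]$. Hence
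$$(\partial_t+\mathcal A^X)F\le\big(2\log\langle x\rangle+C-c\|x\|^{q-1}\big)F\le CF.$$
Itô's formula and localization give
$$\mathbb E_x\big[V_1(X(1))^2\big]\le CV_1(x)^2/\langle x\rangle^2.\tag{A.2}$$
Similarly, $\mathcal A^Xe^{\xi\langle x\rangle}\le-e^{\xi\langle x\rangle}+C$, which gives the first bound in item 1. The second follows from $P_t^X=P_1^XP_{t-1}^X$ and (A.2). Compact sets are small because the density is positive and continuous. The geometric ergodic theorem [5] gives the rest of item 1, and the limit defining $\rho$ exists by submultiplicativity.

By Kolmogorov's criterion, the $1/3$-Hölder seminorm of $X$ on $[0,1]$ has $L^2(\mathbb P_x)$ norm at most $C\langle x\rangle$. Item 2 follows from the Hölder continuity of $g$, the Cauchy–Schwarz inequality and (A.2).

For item 3, the part of $f$ outside the ball of radius $R$ contributes at most $CV_1(x)/R$. The remaining part is uniformly bounded, and $x\mapsto P_s^X(x,\cdot)$ is continuous in total variation by Scheffé's lemma. ∎

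**Lemma A.2.** *Let $v\ge0$ be bounded and continuous, and set $Q_t^vf(x)=\mathbb E_x[e^{-\int_0^tv(X(s))ds}f(X(t))]$. Then $Q_2^v$ is compact on $B_{V_1}(\mathbb R^m)$. There is a number $\kappa(v)$ such that, for all $t\geq0$ and $x$,*
$$Q_t^vV_1\le Ce^{-\kappa(v)t}V_1,\qquad Q_t^v1(x)\ge c_xe^{-\kappa(v)t},\tag{A.3}$$
*with $c_x>0$. Moreover $\kappa(0)=0$, and $\kappa(v')>\kappa(v)$ for every bounded continuous $v'\ge v$ different from $v$.*

*Proof.* The functions $Q_2^vf$ with $|f|\le V_1$ are bounded by $CV_1/\langle x\rangle$. For $s\le1$, they differ by at most $CsV_1$ from the functions $P_s^XQ_{2-s}^vf$, which are equicontinuous by Lemma A.1. The Arzelà–Ascoli theorem gives compactness.

The spectral radius of $Q_2^v$ is at least $e^{-2\sup v}$. Write it as $e^{-2\kappa(v)}$, and set $Q=e^{2\kappa(v)}Q_2^v$. By the Krein–Rutman theorem, there is a nonzero $\phi\ge0$ in $B_{V_1}$ with $Q\phi=\phi$. This equation shows that $\phi$ is continuous, everywhere positive, and $o(V_1)$ at infinity.

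For some compact set $\mathcal K$,
$$QV_1\le\tfrac12V_1+C\mathbf 1_{\mathcal K}\le\tfrac12V_1+C\phi.$$
Iterating gives $Q^nV_1\le CV_1$. Since $\phi\le\varepsilon V_1+C_\varepsilon$ for every $\varepsilon>0$, we also have
$$\phi(x)=Q^n\phi(x)\le C\varepsilon V_1(x)+C_\varepsilon Q^n1(x).$$
Taking $\varepsilon$ small proves (A.3) at even integer times. It extends to all times by Lemma A.1 and the monotonicity of $t\mapsto Q_t^v1$. Clearly $\kappa(0)=0$.

Let $Q'=e^{2\kappa(v)}Q_2^{v'}\le Q$. With positive probability, $X(1)$ belongs to the open set $\{v'>v\}$. Thus $Q'\phi<\phi$ everywhere, and by continuity $Q'\phi\le\phi-c\mathbf 1_{\mathcal K}$. For small $\varepsilon$,
$$Q'(\phi+\varepsilon V_1)\le\phi+\tfrac\varepsilon2V_1\le(1-c')(\phi+\varepsilon V_1)$$
with $c'>0$. The spectral radius of $Q'$ is therefore less than one. ∎

### A.2. The excitation variables

The initial state $y$ acts as an additional source of roots, at rate $\sum_jy_{ij}e^{-\beta_{ij}s}$ for type $i$. Hence
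$$Y=Y^0+R^y,$$
where $Y^0$ starts from $0$, and $R^y$ starts from $y$, has zero baselines and is independent of $(X,Y^0)$. We have $\mathbb ER^y(t)=e^{tA}y$.

Let $(p_i)$ be a positive left Perron vector of $(\alpha_{ij}/(\beta_{ij}-\omega))$, and set $u_{ij}=p_i/(\beta_{ij}-\omega)$. Then $\sum_iu_{ij}\alpha_{ij}=p_j$, so $\langle u,Ay\rangle=-\omega\langle u,y\rangle$. Since the baselines are bounded, it follows that
$$\mathbb E\langle u,R^y(t)\rangle=e^{-\omega t}\langle u,y\rangle,\qquad\mathbb E_{x,y}\big[|Y(t)|\,\big|\,X\big]\le C(1+|y|).\tag{A.4}$$
Also, $M=\varepsilon u$ satisfies (4) for small $\varepsilon$.

By (4), the generator of $Y$ given $X$, applied to $V_2$, is at most $(C-c|y|)V_2$. Thus, for every $s>0$,
$$\mathbb E_{x,y}[V_2(Y(t))\mid X]\le e^{-st}V_2(y)+C_s.\tag{A.5}$$

Take a stationary covariate indexed by $\mathbb R$, with roots on the whole line. The law $\pi$ of the resulting $Z(0)$ is invariant and carried by $E$. By (A.4), (A.5) and monotone convergence, $\pi$ integrates $V_1(x)(1+|y|)+V_2(y)$.

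We will need to pass from the weight $V_1$ to the weight $V$. Fix $0<\varepsilon_0<\min(e^{-\omega},e^{-\kappa})$. By (A.5), $P_1V\le C_0V_1+\varepsilon_0V_2$ for some $C_0$. Define
$$Lf=\frac{C_0V_1}{C_0V_1+\varepsilon_0V_2}\,P_1f,\qquad L'=P_1-L.$$
Then $L$ is bounded from $B_V(E)$ to $B_{V_1}(E)$, and $L'$ has norm at most $\varepsilon_0$ on $B_V(E)$. By induction,
$$P_n=\sum_{l=0}^{n-1}P_{n-1-l}\,L\,(L')^l+(L')^n.\tag{A.6}$$

### A.3. Smoothing by jump times

**Lemma A.3.** *Let $k=D_j$. The map $\Gamma(T)=\sum_{a=1}^k\Gamma_j(T_a)$ from $\mathbb R^k$ to $H_j$ has nonzero Jacobian whenever the $T_a$ are distinct.*

*Suppose further that the $T_a$ are independent and uniform on intervals of length $\varepsilon\le1$. Suppose these intervals lie in $[0,\infty)$ and are at mutual distance at least $\varepsilon$. Then the law $\nu$ of $\Gamma(T)$ satisfies*
$$\|\Delta_h\nu\|\le C|h|\varepsilon^{-k^2},\qquad h\in H_j,$$
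*where $C$ does not depend on the intervals.*

*Proof.* We first quantify the classical positivity of exponential determinants [14]. Let $r_1<\dots<r_k$ and $T_1\le\dots\le T_k$. We claim that $\det(e^{r_iT_a})\ge0$, and that when all gaps are at least $\varepsilon$,
$$\det(e^{r_iT_a})\ge c\,\varepsilon^{k(k-1)/2}\exp\Big(\sum_ar_aT_a\Big).\tag{A.7}$$
This is clear for $k=1$. For $k\ge2$, factor $e^{r_1T_a}$ out of column $a$, and subtract consecutive columns. This gives
$$\det(e^{r_iT_a})=e^{r_1\sum_aT_a}\prod_{i\ge2}(r_i-r_1)\int_{\prod_{a\ge2}[T_{a-1},T_a]}\det\big(e^{(r_i-r_1)s_a}\big)_{i,a\ge2}\,ds.$$
By induction the integrand is nonnegative. Restricting to $s_a\in[T_a-\varepsilon/2,T_a]$ and applying the induction hypothesis proves (A.7).

Now let the $r_i$ be the distinct decay rates in column $j$. In the corresponding coordinates on $H_j$, the Jacobian matrix of $\Gamma$ is $J=(r_ie^{r_iT_a})$. This proves the first assertion.

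For the second, order the intervals increasingly and set $F(T)=J(T)^{-1}h$. Since $T_a\ge0$, the rearrangement inequality bounds $\det J$, its cofactors and their first derivatives by $C\exp(\sum_ar_aT_a)$. Cramer's rule and (A.7) give
$$\|F\|\le C|h|\varepsilon^{-k(k-1)/2},\qquad|\operatorname{div}F|\le C|h|\varepsilon^{-k(k-1)}.$$
For smooth $f$, we have $(\partial_hf)\circ\Gamma=F\cdot\nabla(f\circ\Gamma)$. The divergence theorem on the product of the intervals therefore yields
$$|\mathbb E\,\partial_hf(\Gamma(T))|\le C|h|\varepsilon^{-k^2}\sup|f|.$$
Apply this to $f(\cdot+sh)$ and integrate over $s\in[0,1]$. ∎

## Appendix B. Proof of Theorem 3.1

Fix a type $j$ and a time horizon $t$. In every family tree containing type $j$, mark one individual of that type, by a rule that depends on the tree but not on the delays. Call a cluster *active* if it has a marked individual born before $t$.

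Given $X$, the active clusters form a Poisson process. Family trees have finite mean size, so the delay from the root to the marked individual has finite mean. Consequently, for $p<n\le t$, the conditional mean number of active clusters rooted in $[p,n)$ lies between
$$\int_p^nv_j(X(s))\,ds-C\qquad\text{and}\qquad\int_p^nv_j(X(s))\,ds.\tag{B.1}$$
All constants below are independent of the horizon.

### B.1. Lower bounds

Taking $y=0$ and test functions of $x$ gives $\delta(t)\ge\delta_X(t)/2$. By (A.4), the means of $\langle u,Y(t)\rangle$ from $(x,y)$ and from $(x,0)$ differ by $e^{-\omega t}\langle u,y\rangle$. Since $\langle u,y\rangle\le CV$, this gives $\delta(t)\ge ce^{-\omega t}$.

We next show that, under $\pi$, column $j$ has a density on $H_j$. Use the stationary construction with horizon $0$. Since $\pi_X(v_j)>0$, the ergodic theorem and (B.1) show that there are infinitely many active clusters. Given $X$ and the number of active clusters rooted in $[-n,0)$, those clusters are independent. If there are at least $D_j$ of them, condition on everything except the marked birth times of $D_j$ of them. These times have a joint density, so column $j$ has a conditional density by Lemma A.3. Letting $n\to\infty$ proves the claim.

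Now start from $z=(x,y)$. On the event $\{N_j(t)<D_j\}$, column $j$ of $Y(t)$ belongs to a deterministic finite union of smooth images of spaces of dimension less than $D_j$. This set is Lebesgue-null. Hence
$$\|P_t(z,\cdot)-\pi\|\ge\mathbb P_z(N_j(t)<D_j).$$

Let $I_t=\int_0^tv_j(X(s))\,ds$. The process $R^y$ has no jump with probability $\exp(-\sum_{i,k}y_{ik}/\beta_{ik})$. Given $X$, the number of trees rooted in $[0,t]$ that contain type $j$ is Poisson with mean $I_t$. Each such tree contains exactly one individual of type $j$ with probability at least $c$, whatever the type of its root. Therefore
$$\begin{aligned}\mathbb P_z(N_j(t)<D_j)&\ge c_y\,\mathbb E_x\big[I_t^{D_j-1}e^{-I_t}\big]\\&\ge c_y(\varepsilon t)^{D_j-1}\big(\mathbb E_xe^{-I_t}-e^{\varepsilon t}\,\mathbb E_xe^{-2I_t}\big).\end{aligned}$$
Choose $0<\varepsilon<\kappa(2v_j)-\kappa(v_j)$. By Lemma A.2, the last expression is at least $c_zt^{D_j-1}e^{-\kappa_jt}$ for large $t$. This proves statement 3.

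### B.2. Regularity of the most recent clusters

From now on the horizon $t$ is an integer. The *contribution* of a cluster is the sum of $\Gamma_k(T)$ over its individuals born before $t$, where $k$ is the type and $T$ the birth time. The contributions of all clusters rooted in $[0,t)$ sum to $\Theta_{-t}Y^0(t)$ almost surely.

For integers $0\le p<n\le t$, define the following objects conditionally on $X$.

- $\mu_n$ is the law of the total contribution of the active clusters rooted in $[0,n)$, and $\mu_0$ is the point mass at $0$.
- $\mu_n^\circ$ is the part of $\mu_n$ that comes from having fewer than $D_j$ such clusters.
- $B_{p,n}$ is the event that at least $D_j$ active clusters are rooted in $[p,n)$, but fewer than $D_j$ in $[p+1,n)$.
- $\nu_{p,n}$ is the law of the total contribution of the active clusters rooted in $[p,n)$, restricted to $B_{p,n}$.

Independence over disjoint intervals gives
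$$\mu_n=\mu_n^\circ+\sum_{p=0}^{n-1}\mu_p*\nu_{p,n}.\tag{B.2}$$
The measure $\mu_p$ depends only on $X|_{[0,p]}$, and $\nu_{p,n}$ depends only on $X|_{[p,n]}$.

**Lemma B.1.** *We have $\mathbb E_x[V_1(X(n))\|\mu_n^\circ\|]\le CV_1(x)S_j(n)$. Moreover, there is $\theta>0$ such that, for all $h\in H_j$,*
$$\mathbb E\big[V_1(X(n))\,\|\Delta_h\nu_{p,n}\|\ \big|\ X|_{[0,p]}\big]\le CV_1(X(p))\,S_j(n-p)\,\min(1,|\Theta_ph|)^\theta.$$

*Proof.* The first assertion follows from (B.1), the Poisson distribution and (A.3). For the second, shifting time and applying $\Theta_p$ reduces the problem to $p=0$.

Set $\Xi=\exp(-\int_0^nv_j(X(s))ds)$, and let $\mathcal M$ be the number of active clusters rooted in $[1,n)$. By (B.1), for every integer $i<D_j$,
$$\mathbb P(\mathcal M\le i\mid X)\le Cn^i\,\Xi,\tag{B.3}$$
where the left side is zero if $i<0$. Since $B_{0,n}\subset\{\mathcal M\le D_j-1\}$, this and (A.3) settle the case $|h|\ge1$.

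*Step 1: making the marked times locally uniform.* Divide time into half-open cells of length $\varepsilon$, where $1/\varepsilon$ is an integer and the integers are endpoints of cells. Fix a tree $\mathcal T$ containing type $j$, with root type $k$, and a root interval $[l,l+1)$. The intensity of the corresponding active clusters, as a function of their birth times, is
$$\varphi=\mathbb P(\mathcal T)\,g_k(X(T_{\rm root}))\,\mathbf 1_{\{l\le T_{\rm root}<l+1\}}\,\mathbf 1_{\{T_*<t\}}\prod_e\beta_ee^{-\beta_e\tau_e}\mathbf 1_{\{\tau_e>0\}}.$$
Here $T_*$ is the marked birth time, and $\tau_e$, $\beta_e$ are the delay and the rate along the edge $e$.

Let $\varphi^\varepsilon$ be the infimum of $\varphi$ as $T_*$ ranges over its cell, with all other birth times fixed. Independently of the others, declare each active cluster *good* with probability $\varphi^\varepsilon/\varphi$, and *bad* otherwise.

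Suppose that all delays adjacent to the marked individual exceed $\varepsilon$. Moving $T_*$ within its cell then changes none of the indicators. It multiplies the product over edges by at least $1-\overline\beta\varepsilon|\mathcal T|$, and changes the baseline factor by at most $w_l(\varepsilon)$. The condition on the delays fails with probability at most $\overline\beta\varepsilon|\mathcal T|$. Since trees have finite mean size, the bad clusters rooted in $[l,l+1)$ have total intensity at most
$$C(\varepsilon+w_l(\varepsilon)).\tag{B.4}$$

*Step 2: the exceptional configurations.* Let $G$ be the event that all active clusters rooted in $[0,n)$ are good, and that no two of their marked times lie in equal or adjacent cells.

The marked times have intensity at most $\sum_k\sup g_k$ with respect to Lebesgue measure. Pairs in equal or adjacent cells, whose first member is rooted in $[l,l+1)$, therefore have total intensity at most $C\varepsilon$.

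Apply the Mecke formula [15] to the bad clusters and to these pairs. If $l=0$, the remaining configuration must satisfy $\mathcal M\le D_j-1$. If $l\ge1$, it must satisfy $\mathcal M\le D_j-2$. By (B.3) and (B.4),
$$\mathbb P(B_{0,n}\setminus G\mid X)\le Cn^{D_j-1}\,\Xi\,\Big(\varepsilon+w_0(\varepsilon)+\frac1n\sum_{l=1}^{n-1}w_l(\varepsilon)\Big).$$

*Step 3: smoothing.* Condition on everything except the positions of the marked times of good clusters within their cells. These positions are then independent and uniform, and the event $B_{0,n}\cap G$ is determined. On that event, Lemma A.3 applies to $D_j$ of the marked times, and the rest of the contribution is an independent summand. Thus
$$\|\Delta_h\nu_{0,n}\|\le Cn^{D_j-1}\,\Xi\,\Big(|h|\varepsilon^{-D_j^2}+\varepsilon+w_0(\varepsilon)+\frac1n\sum_{l=1}^{n-1}w_l(\varepsilon)\Big).$$

Use the Markov property at times $l+1$ and $l$. Bound the outer intervals by (A.3), and the middle interval by Lemma A.1(2). This gives
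$$\mathbb E_x\big[\Xi\,w_l(\varepsilon)\,V_1(X(n))\big]\le C\varepsilon^{\theta_0}e^{-\kappa_jn}V_1(x),$$
uniformly in $l<n$. Hence
$$\mathbb E_x\big[V_1(X(n))\|\Delta_h\nu_{0,n}\|\big]\le CV_1(x)S_j(n)\big(|h|\varepsilon^{-D_j^2}+\varepsilon^{\theta_0}\big).$$
For $0<|h|<1$, choose $\varepsilon$ comparable to $|h|^{1/(D_j^2+1)}$. The lemma follows with $\theta=\theta_0/(d^2+1)$. ∎

### B.3. A self-improving recursion

Define
$$\Phi_j(n)=\sup\frac{\mathbb E_x[V_1(X(n))\|\Delta_h\mu_n\|]}{V_1(x)},$$
where the supremum is over $x$, integer horizons $t\ge n$, and $h\in H_j$ with $|h|\le1$. This sequence is bounded, and $\Phi_j(0)=2$.

Let $l\geq0$ be an integer and $h\in H_j$. If $|\Theta_lh|\le1$ or $l\ge n$, then
$$\mathbb E_x\big[V_1(X(n))\|\Delta_h\mu_n\|\big]\le CV_1(x)\,\Phi_j((n-l)_+).\tag{B.5}$$
For $l\ge n$ this is immediate. For $l<n$, discard the convolution factor $\mu_l$, apply $\Theta_l$, and use the Markov property at time $l$.

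**Lemma B.2.** *We have $\Phi_j\le C\,S_j\star e_{\underline\beta}$.*

*Proof.* Iterating the identity $\Delta_h=\frac12\Delta_{2h}-\frac12\Delta_h^2$ gives Marchaud's inequality
$$\|\Delta_h\nu\|\le\sum_{i\ge0}2^{-i-1}\|\Delta_{2^ih}^2\nu\|.$$
For a convolution, one difference can be placed on each factor:
$$\|\Delta_h(\mu_p*\nu_{p,n})\|\le\sum_{i\ge0}2^{-i-1}\|\Delta_{2^ih}\mu_p\|\,\|\Delta_{2^ih}\nu_{p,n}\|.\tag{B.6}$$

Let $|h|\le1$ and $l_i=\lceil i\log2/\underline\beta\rceil$. For $p\ge l_i$, we have $|\Theta_p(2^ih)|\le e^{-\underline\beta(p-l_i)}$. Set
$$\vartheta=\theta\underline\beta,\qquad\widetilde\Phi(n)=e^{-\vartheta n}\Phi_j(n).$$
Conditioning at time $p$, then applying Lemma B.1 and (B.5), yields
$$\mathbb E_x\big[V_1(X(n))\|\Delta_{2^ih}\mu_p\|\,\|\Delta_{2^ih}\nu_{p,n}\|\big]\le CV_1(x)\,S_j(n-p)\,\widetilde\Phi((p-l_i)_+).$$
We have $2^{-i}\le Ce^{-\underline\beta l_i}$, and each integer equals $l_i$ for a bounded number of indices $i$. Therefore
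$$\sum_{i\geq0}2^{-i}\,\widetilde\Phi((p-l_i)_+)\le C(e_{\underline\beta}\star\widetilde\Phi)(p).$$
Let $U=S_j\star e_{\underline\beta}$. Combining these estimates with (B.2) and (B.6) gives
$$\Phi_j\le C\,U\star\widetilde\Phi.\tag{B.7}$$
The term coming from $\mu_n^\circ$ is absorbed because $\widetilde\Phi(0)=2$.

Set $s_*=\min(\kappa_j,\underline\beta)$, and write $\widehat f(s)=\sum_ne^{sn}f(n)$. Then $\widehat U(s)<\infty$ for $s<s_*$, and (B.7) gives
$$\widehat\Phi_j(s)\le C\,\widehat U(s)\,\widehat\Phi_j(s-\vartheta).$$
Since $\widehat\Phi_j(s)$ is finite for $s<0$, finitely many iterations show that it is finite for any given $s<s_*$.

By (A.1), $U(n-l)\le e^{s_*l}U(n)$. A last application of (B.7) gives $\Phi_j(n)\le C\,U(n)\,\widehat\Phi_j(s_*-\vartheta)$. ∎

### B.4. The upper bound

Set
$$\chi=e_\omega\star S,\qquad\Psi=\delta_X\star e_\omega\star S,$$
where $\delta_X$ is restricted to the integers. In Steps 1 and 2, $f$ is a function on $E$ with $|f|\le V_1$.

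*Step 1: forgetting $y$.* Let $\tau$ be the least integer $l\ge0$ such that $|R^y(l)|\le1$ and $R^y$ has no jump after time $l$. By (A.4),
$$\mathbb P(\tau>l)\le\mathbb E|R^y(l)|+\int_l^\infty\sum_{i,k}\mathbb ER^y_{ik}(s)\,ds\le C|y|e^{-\omega l}.$$

Condition on $R^y$, and write $\Theta_{-n}R^y(n)=\sum_jh_j$ with $h_j\in H_j$. If $\tau\le n$, then $\sum_j\Theta_\tau h_j=R^y(\tau)$, so $|\Theta_\tau h_j|\le1$ for each $j$.

For each $j$, the conditional law of $\Theta_{-n}Y^0(n)$ given $X$ has the corresponding measure $\mu_n$, with horizon $n$, as a convolution factor. Translating one column at a time and using (B.5) gives
$$|P_nf(x,y)-P_nf(x,0)|\le CV_1(x)\sum_j\mathbb E\,\Phi_j((n-\tau)_+).$$
The last expectation is at most $C(1+|y|)(e_\omega\star\Phi_j)(n)$. Since $\omega<\underline\beta$, we have $e_\omega\star e_{\underline\beta}\le Ce_\omega$. Lemma B.2 therefore gives
$$|P_nf(x,y)-P_nf(x,0)|\le CV_1(x)(1+|y|)\,\chi(n).\tag{B.8}$$

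*Step 2: forgetting $x$.* Let $F_n(x)=P_nf(x,0)$. Set $G_0=F_0$ and, for $n\ge1$,
$$G_n(x)=F_n(x)-P_1^XF_{n-1}(x)=\mathbb E_{x,0}\big[P_{n-1}f(X(1),Y(1))-P_{n-1}f(X(1),0)\big].$$
By (B.8), (A.4) and (A.1), $|G_n|\le C\chi(n)V_1$. Since $F_n=\sum_{l\le n}P_{n-l}^XG_l$, we obtain
$$\Big|F_n(x)-\sum_{l\ge0}\pi_X(G_l)\Big|\le CV_1(x)\Big(\Psi(n)+\sum_{l>n}\chi(l)\Big).$$
The sequence $\chi$ is comparable to a power of $1+n$ times a decaying exponential. Its tail sum is thus at most $C\chi(n)\le C\Psi(n)$.

Combine this estimate with (B.8). Integrating against $\pi$ and letting $n\to\infty$ identifies $\sum_l\pi_X(G_l)$ as $\pi(f)$. Hence
$$|P_nf(x,y)-\pi(f)|\le CV_1(x)(1+|y|)\,\Psi(n).\tag{B.9}$$
Together with Proposition 2.4, this proves uniqueness of $\pi$.

*Step 3: the weight $V$.* Let $|f|\le V$. By (A.1), $\Psi(n-l)\le e^{\omega l}\Psi(n)$. Since $\varepsilon_0<e^{-\omega}$, equations (A.6) and (B.9) give
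$$|P_nf(x,y)-\pi(f)|\le C\Psi(n)\big(V_1(x)(1+|y|)+V_2(y)\big).$$
For $s\in[1,2]$, Lemma A.1, (A.4) and (A.5) show that $P_s$ maps the last factor to a function bounded by
$$C\Big(V_1(x)\frac{1+|y|}{\langle x\rangle}+V_2(y)\Big).$$
This is at most $CV$. Indeed, fix a large constant $C_1$. The first term is at most $CV_1$ if $|y|\le C_1\langle x\rangle$, and at most $CV_2$ otherwise. We have proved that
$$\delta(t)\le C\,(\delta_X\star e_\omega\star S)(\lfloor t\rfloor-1),\qquad t\ge1.\tag{B.10}$$
With Section B.1, this gives statement 1.

Finally, $P_1^X-\pi_X$ has a compact square by Lemma A.2. If $\rho<\infty$, its spectral decomposition gives $\delta_X(n)\asymp n^ke^{-\rho n}$ for some integer $k\ge0$. This extends to real times because $\delta_X(t+s)\le C\delta_X(t)$. When one of the three exponents is strictly the smallest, the convolution in (B.10) therefore has the order of the corresponding factor. With Section B.1, this gives statement 2. ∎

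## Appendix C. Proof of Theorem 3.2

### C.1. Upper bound on the essential spectral radius

Let $\Upsilon$ be a random element of $\mathcal Y$ with $|\Upsilon|\le1$ and a smooth density on $H$. Set $J_\varepsilon f(x,y)=\mathbb Ef(x,y+\varepsilon\Upsilon)$.

Let $|f|\le V_1$ and $n\ge2$. Translating one column at a time, and using (B.2) and Lemma B.1, gives
$$|P_nf-P_nJ_\varepsilon f|\le CV_1\big(S(n)+(\varepsilon e^{\overline\beta n})^\theta\big).\tag{C.1}$$

We claim that $P_nJ_\varepsilon$ is compact from $B_{V_1}(E)$ to $B_V(E)$. Write $F=J_\varepsilon f$. First, $|P_nF|\le CV_1/\langle x\rangle$, which is $o(V)$ at infinity in $E$.

Second, $F$ is Lipschitz in $y$ with constant $C_\varepsilon V_1(x)$. The same holds for $P_sF$, uniformly in $s$. To see this, compare two initial states with their entrywise minimum, and use the branching property and (A.4).

Third, for $s\le1$ we have $\mathbb E[|Y(s)-y|\mid X]\le Cs(1+|y|)$. Thus
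$$\big|P_nF(x,y)-\mathbb E_x[P_{n-s}F(X(s),y)]\big|\le C_\varepsilon sV_1(x)(1+|y|).$$
By Lemma A.1(3), the functions $P_nF$ are therefore also equicontinuous in $x$. The Arzelà–Ascoli theorem proves the claim.

Let $\varepsilon\to0$ in (C.1). As an operator from $B_{V_1}(E)$ to $B_V(E)$, $P_n$ has essential norm at most $CS(n)$. This bound is trivial for $n=0,1$. By (A.6) and $\varepsilon_0<e^{-\kappa}$, it also holds on $B_V(E)$. Hence $r_{\rm ess}(P_1)\le e^{-\kappa}$.

### C.2. Lower bound on the essential spectral radius

Outside the essential spectral radius, the spectrum is discrete, so its complement there is connected. By Runge's theorem, the finite-rank spectral projection of each eigenvalue in that region is a norm limit of polynomials in $P_1$. Operators given by complex kernels form a norm-closed algebra. These projections are therefore given by kernels.

Suppose that $r_{\rm ess}(P_1)<e^{-\kappa}$. Then $P_n=P_n\Pi+O(s^n)$ in operator norm, for some $s<e^{-\kappa}$ and some finite-rank kernel $\Pi$. The measures $P_n\Pi(z,\cdot)$ all lie in one finite-dimensional space, so they are dominated by a single finite measure $\overline\nu$.

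Choose $j$ with $\kappa_j=\kappa$. The measure $\overline\nu$ charges at most countably many of the sets $\{y'_{1j}=\text{constant}\}$. We can thus choose $z=(x,y)\in E$ such that
$$\overline\nu(E_n)=0\quad\text{for all }n,\qquad E_n=\{(x',y'):y'_{1j}=e^{-\beta_{1j}n}y_{1j}\}.$$
It follows that $P_n(z,E_n)=O(s^n)$. However, the cluster representation and (A.3) give
$$P_n(z,E_n)\ge\mathbb P_z(N_j(n)=0)\ge c_ze^{-\kappa n}.$$
This is a contradiction.

### C.3. Identification of the eigenvalues

Let $\mathcal P_n$ be the space of complex homogeneous polynomials of degree $n$ on $H$, and set $T_np=p\circ e^A$. The eigenvalues of $T_n$ are the numbers $e^{a_1+\dots+a_n}$.

The variable $R^y(1)$ is $\Theta_1y$ plus a compound Poisson variable whose intensity is linear in $y$. Its cumulants are therefore linear in $y$, and its mean is $e^Ay$. By (A.5), its moments are finite, and the conditional moments of $Y^0(1)$ are bounded uniformly in $X$. Thus, for $p\in\mathcal P_n$,
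$$P_1(f\otimes p)(x,y)=P_1^Xf(x)\,T_np(y)+\sum_{|\mathbf k|<n}\mathbb E_x\big[f(X(1))\,c_{\mathbf k}(X)\big]\,y^{\mathbf k},\tag{C.2}$$
where the $c_{\mathbf k}$ are bounded functionals of the path.

Set $\mathcal B=B_{\sqrt{V_1}}(\mathbb R^m)$. Then $\mathcal B\otimes\mathcal P_n\subset B_V(E)$. Lemma A.2, applied with $\xi/2$, shows that $P_1^X$ has a compact square on $\mathcal B$.

*Necessity of (6).* Let $\zeta$ be in the spectrum, with $|\zeta|>e^{-\kappa}$. Its spectral projection is a finite-rank kernel. Hence there is a complex measure $\nu\ne0$ with $\|\nu\|_V<\infty$ and $\nu P_1=\zeta\nu$.

For bounded $f$, the measure $\nu(f\otimes\cdot)$ has an exponential moment and is determined by its moments. There is therefore a least $n$ such that $\nu(\cdot\otimes p)\ne0$ for some $p\in\mathcal P_n$. Choose a basis of $\mathcal P_n$ in which $T_n$ is upper triangular. Let $p$ be the first basis vector for which $\nu'=\nu(\cdot\otimes p)$ is nonzero. By (C.2),
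$$\zeta\nu'=e^{a_1+\dots+a_n}\,\nu'P_1^X,$$
where $e^{a_1+\dots+a_n}$ is the corresponding diagonal entry.

The measure $\nu'$ defines a continuous functional on $\mathcal B$. Thus $\zeta_0=\zeta e^{-(a_1+\dots+a_n)}$ is a nonzero spectral value of $P_1^X$ on $\mathcal B$. By compactness it is an eigenvalue, with an eigenfunction in $\mathcal B\subset B_{V_1}$.

*Sufficiency of (6).* Let $P_1^Xf=\zeta_0f$, with $f\neq0$, $|f|\le V_1$ and $\zeta_0\ne0$. By Lemma A.1, for every $s>0$ and every integer $l\geq0$,
$$|f(x)|\le|\zeta_0|^{-l}P_l^XV_1(x)\le|\zeta_0|^{-l}\big(e^{-sl}V_1(x)+C_s\big).$$
Taking $l=\lceil s^{-1}\log V_1(x)\rceil$ with $s$ large shows that $f\in\mathcal B$. Hence any nonzero $\zeta$ of the form (6) is an eigenvalue of $P_1^X\otimes T_n$ on $\mathcal B\otimes\mathcal P_n$.

By (C.2), $P_1$ acts block triangularly on $\bigoplus_{l\le n}\mathcal B\otimes\mathcal P_l$. Its diagonal blocks $P_1^X\otimes T_l$ have compact squares. Take the least $l$ for which $\zeta$ is an eigenvalue of the $l$-th block. Each block of lower degree, minus $\zeta$, is then invertible. An eigenvector of the $l$-th block can therefore be completed by terms of lower degree to an eigenfunction of $P_1$ in $B_V(E)$. ∎
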